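# A Short Proof of Strong Convergence for a Double Inertial Viscosity Algorithm with Linesearch

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the strong convergence theorem of Sae-jia and Suantai for their double inertial viscosity forward-backward algorithm. The viscosity step is written as a convex combination of three vectors, one of which is fixed. The norm of this combination gives the a priori bound. Its squared norm gives convergence, because the objective stays away from its minimum on a closed ball that contains no minimizer. No subsequence or weak limit of the iterates is needed. A separate lemma shows that the assumed lower bound on the stepsizes can be deleted.

*2010 Mathematics Subject Classification.* 47H10; 65K10; 90C25.

*Key words and phrases.* viscosity approximation; double inertial algorithm; linesearch; convex bilevel optimization.

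## 1. INTRODUCTION

A convex problem often has many solutions, and fixed point iterations offer a way of selecting one of them. In a real Hilbert space $\mathcal H$, this selection is modelled by the bilevel problem

$$\min_{x\in\Gamma}\phi(x),\tag{1.1}$$

in which $\phi$ is strongly convex and differentiable, and

$$\Gamma:=\operatorname*{arg\,min}_{x\in\mathcal H}\{f(x)+g(x)\}.\tag{1.2}$$

For convex differentiable $f$, proper lower semicontinuous convex $g$ and any $\alpha>0$, the set $\Gamma$ consists of the fixed points of the forward-backward map

$$J(x,\alpha):=\operatorname{prox}_{\alpha g}(x-\alpha\nabla f(x)).$$

The viscosity method of Moudafi [1] averages a fixed point iteration with a contraction $F$. Sabach and Shtern [2] applied it to (1.1) with $F=I-s\nabla\phi$, and Shehu et al. [3] added an inertial step. Both of these algorithms choose the stepsize from a Lipschitz constant of $\nabla f$. For the inner problem, Bello Cruz and Nghia [4] replaced that choice by a linesearch, which is available under the following assumption.

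**Assumption 1.1.**

(A1) $f:\mathcal H\to\mathbb R$ is convex and differentiable, with uniformly continuous gradient.

(A2) $g:\mathcal H\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous.

**Linesearch 1.1.** Let $\sigma>0$, $\theta\in(0,1)$ and $\delta\in(0,\frac12]$. Given $w\in\mathcal H$, return the first $\alpha$ among $\sigma,\sigma\theta,\sigma\theta^2,\dots$ for which $z=J(w,\alpha)$ satisfies

$$\alpha\|\nabla f(z)-\nabla f(w)\|\le\delta\|z-w\|.\tag{1.3}$$

Suantai et al. [5] combined a variant of this linesearch with inertia and viscosity. Later, Sae-jia and Suantai [6] proposed a version with two inertial terms, recalled below as Algorithm 1, and proved its strong convergence [6, Theorem 3.2]. Their proof starts from a recursion whose error term is $\langle F(p)-p,x_{n+1}-p\rangle$, where $p$ is the expected limit. To control this term they invoke a lemma of Saejung and Yotkaew [7] and show that two residuals and the successive differences vanish along a subsequence. They then identify a weak cluster point, using the uniform continuity of $\nabla f$ and the closedness of the graph of $\partial(f+g)$.

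Recent proofs for related iterations also rely on subsequences. Colao and Foglia [8] use the two-case argument of Maingé [9], and Barros et al. [10] use a subsequence criterion in finite dimensions. The shortest argument of this kind that we know, and the closest to ours, is that of Sulaver [11, Lemmas 2.1–2.3 and Theorem 3.1] for a resolvent iteration. For convex potentials it retains the objective gap in the descent inequality and absorbs it into the error term. It still requires the inner product recursion, a subsequence criterion, and the transfer of a weak limit from the inner iterate to $x_{n+1}$.

Our aim is to prove the theorem of [6] without these three steps. We introduce the auxiliary point

$$u=p+\frac{F(p)-p}{1-k},$$

where $k$ is the contraction constant of $F$. The viscosity step then becomes a convex combination with the constant anchor $u$. Its error term is controlled by a penalty function for the problem of projecting $u$ onto $\Gamma$. That function has an immediate lower bound on all of $\mathcal H$, so we never need to know where the iterates cluster.

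The remaining ingredients are known, and we include their short proofs. The descent inequality comes from [4] and is also used in [6]. The use of objective values in bilevel methods goes back at least to Cabot [12] and Solodov [13], and we absorb the gap as in [11]. The lower bound is the classical argument for exterior penalties. Suzuki [14] reduced viscosity iterations to iterations with a constant anchor in a different way, by comparing two sequences. Our final scalar step is the usual proof of a lemma of Xu [15].

Section 2 collects the elementary facts that we need. Section 3 contains the complete proof and its consequence for (1.1). Section 4, on which that proof does not depend, removes the stepsize condition and treats a model from data classification. Section 5 concludes.

## 2. PRELIMINARIES AND LEMMAS

The facts in this section are standard; see [16]. The metric projection $P_C$ onto a nonempty closed convex set $C\subset\mathcal H$ is nonexpansive, and for $p\in C$,

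$$p=P_Cx\iff\langle x-p,q-p\rangle\le0\quad\text{for all }q\in C.\tag{2.1}$$

Since $\operatorname{prox}_{\alpha g}=(I+\alpha\partial g)^{-1}$, the point $z=J(w,\alpha)$ belongs to $\operatorname{dom}g$ and satisfies

$$\frac{w-z}{\alpha}-\nabla f(w)\in\partial g(z).\tag{2.2}$$

**Lemma 2.1.** *If $\xi_1,\xi_2,\xi_3\in\mathcal H$ and $\lambda_1,\lambda_2,\lambda_3\ge0$ have sum $1$, then*

$$\Big\|\sum_i\lambda_i\xi_i\Big\|^2\le\sum_i\lambda_i\|\xi_i\|^2-\lambda_1\lambda_2\|\xi_1-\xi_2\|^2.$$

*Proof.* By expansion, the left side equals $\sum_i\lambda_i\|\xi_i\|^2-\sum_{i<j}\lambda_i\lambda_j\|\xi_i-\xi_j\|^2$. □

**Lemma 2.2.** *Let $h:\mathcal H\to[0,+\infty]$ be convex and lower semicontinuous. If $h$ has no zero in a closed ball $B$, then $h\ge m$ on $B$ for some $m>0$.*

*Proof.* The ball is weakly compact and $h$ is weakly lower semicontinuous. Hence the infimum of $h$ over $B$ is attained, and so it is not zero. □

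## 3. MAIN RESULTS

From now on Assumption 1.1 holds, $\Gamma\ne\emptyset$, and $F:\mathcal H\to\mathcal H$ is a contraction with constant $k\in[0,1)$. Since $\Gamma$ is closed and convex, $P_\Gamma F$ is a contraction and has a unique fixed point. Put $h:=f+g$. Adding a constant to $g$ changes neither $\Gamma$ nor $J$, so we assume that

$$\min h=0.$$

**Algorithm 1** ([6, Algorithm 7]).

**Initialization.** Fix $x_{-1},x_0,x_1\in\mathcal H$ and the parameters of Linesearch 1.1. Fix sequences $\gamma_n\in(0,1]$, $\tau_n>0$, $\mu_n>0$ and $\rho_n<0$. For $n\ge1$, perform the following steps.

**Step 1.** With the convention $\tau_n/0=+\infty$, put

$$\theta_n=\min\Big\{\mu_n,\frac{\tau_n}{\|x_n-x_{n-1}\|}\Big\},\qquad\delta_n=\max\Big\{\rho_n,-\frac{\tau_n}{\|x_{n-1}-x_{n-2}\|}\Big\},$$

$$w_n=x_n+\theta_n(x_n-x_{n-1})+\delta_n(x_{n-1}-x_{n-2}).$$

**Step 2.** Put $z_n=J(w_n,\alpha_n)$ and $y_n=J(z_n,\beta_n)$, where $\alpha_n$ and $\beta_n$ are returned by Linesearch 1.1 at $w_n$ and $z_n$, respectively.

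**Step 3.** Put $x_{n+1}=\gamma_nF(x_n)+(1-\gamma_n)y_n$.

All that we use from Step 1 is

$$\|w_n-x_n\|\le e_n:=\theta_n\|x_n-x_{n-1}\|+|\delta_n|\,\|x_{n-1}-x_{n-2}\|\le2\tau_n.\tag{3.1}$$

Step 2 enters through the following descent inequality.

**Lemma 3.1.** *If $z=J(w,\alpha)$ satisfies (1.3), then for every $q\in\operatorname{dom}g$,*

$$\|z-q\|^2+2\alpha\,(h(z)-h(q))\le\|w-q\|^2.$$

*Proof.* By (2.2) and the convexity of $f$,

$$\begin{aligned}
g(z)-g(q)&\le\big\langle\tfrac1\alpha(w-z)-\nabla f(w),\,z-q\big\rangle,\\
f(z)-f(w)&\le\langle\nabla f(z),z-w\rangle,\\
f(w)-f(q)&\le\langle\nabla f(w),w-q\rangle.
\end{aligned}$$

Adding these inequalities and using (1.3) with $\delta\le\frac12$, we get

$$\begin{aligned}
2\alpha(h(z)-h(q))&\le2\langle w-z,z-q\rangle+2\alpha\langle\nabla f(z)-\nabla f(w),z-w\rangle\\
&\le2\langle w-z,z-q\rangle+\|w-z\|^2=\|w-q\|^2-\|z-q\|^2.\qquad\square
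\end{aligned}$$

**Theorem 3.2** ([6, Theorem 3.2]). *Let $\{x_n\}$ be generated by Algorithm 1.*

1) *For every $p\in\Gamma$ and $n\ge1$,*

$$\|x_{n+1}-p\|\le\max\Big\{\|x_n-p\|,\ \frac{e_n/\gamma_n+\|F(p)-p\|}{1-k}\Big\}.$$

2) *The sequence $\{x_n\}$ converges strongly to the point $p=P_\Gamma F(p)$, provided that*

- (C1) *$\alpha_n\ge a$ for some $a>0$ and all $n$;*
- (C2) *$\gamma_n\to0$ and $\sum_n\gamma_n=\infty$;*
- (C3) *$\tau_n/\gamma_n\to0$.*

*Proof.* Let $p\in\Gamma$ and put

$$r_n=\|x_n-p\|,\qquad t_n=(1-k)\gamma_n,\qquad u=p+\frac{F(p)-p}{1-k},\qquad d=\|u-p\|.$$

Lemma 3.1 for the step from $z_n$ to $y_n$, with $q=z_n$ and with $q=p$, gives $h(y_n)\le h(z_n)$ and $\|y_n-p\|\le\|z_n-p\|$. The same lemma for the step from $w_n$ to $z_n$ therefore gives

$$\|y_n-p\|^2+2\alpha_nh(y_n)\le\|w_n-p\|^2\le(r_n+e_n)^2.\tag{3.2}$$

Write $F(x_n)-F(p)=kv_n$ with $\|v_n\|\le r_n$, taking $v_n=0$ if $k=0$. Then Step 3 is the convex combination

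$$x_{n+1}-p=t_n(u-p)+(1-\gamma_n)(y_n-p)+k\gamma_nv_n.\tag{3.3}$$

1) Taking norms in (3.3) and using (3.2), we obtain the required bound:

$$r_{n+1}\le(1-t_n)r_n+t_n(d+e_n/t_n)\le\max\{r_n,\ d+e_n/t_n\}.$$

2) Let $p=P_\Gamma F(p)$. Applying Lemma 2.1 to (3.3) and then using (3.2), we obtain

$$\begin{aligned}
r_{n+1}^2&\le t_nd^2+(1-\gamma_n)\|y_n-p\|^2+k\gamma_nr_n^2-t_n(1-\gamma_n)\|y_n-u\|^2\\
&\le(1-t_n)(r_n+e_n)^2+t_n\big[d^2-(1-\gamma_n)Q_n\big],
\end{aligned}\tag{3.4}$$

where

$$Q_n:=\|y_n-u\|^2+\frac{2\alpha_n}{t_n}\,h(y_n).$$

We claim that $\liminf_nQ_n\ge d^2$. This is trivial if $d=0$, so let $0<R<d$. Since $u-p$ is a positive multiple of $F(p)-p$, (2.1) gives $p=P_\Gamma u$, and hence $d=\operatorname{dist}(u,\Gamma)$. The closed ball $B$ with centre $u$ and radius $R$ therefore misses $\Gamma$, and $h\ge m>0$ on $B$ by Lemma 2.2. Either $y_n\notin B$ or $h(y_n)\ge m$, so (C1) yields

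$$Q_n\ge\min\{R^2,\ 2am/t_n\}.\tag{3.5}$$

As $t_n\to0$ and $R<d$ is arbitrary, the claim follows.

By (3.1) and (C3), $e_n/t_n\to0$. Thus $\{r_n\}$ is bounded by 1), and $(r_n+e_n)^2=r_n^2+o(t_n)$. Given $\varepsilon>0$, (3.4) and the claim now provide an $N$ such that $r_{n+1}^2\le(1-t_n)r_n^2+t_n\varepsilon$ for all $n\ge N$. Subtracting $\varepsilon$ and iterating, we find

$$r_{n+1}^2-\varepsilon\le(r_N^2-\varepsilon)\prod_{j=N}^n(1-t_j).$$

The product tends to $0$ because $\sum_jt_j=\infty$. Hence $\limsup_nr_n^2\le\varepsilon$ for every $\varepsilon>0$, that is, $x_n\to p$. □

**Remark 3.3.** The proof covers $\delta\le\frac12$, whereas [6] takes $\delta<\frac18$. Once the iterates are defined, it makes no use of the uniform continuity of $\nabla f$.

In three places we have stated the result as it is used in the proof in [6], rather than as it is printed there.

- The limit is printed with $f$ in place of $F$.
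- The case distinction defining $\delta_n$ is printed with $x_n\ne x_{n-1}$. The denominator, and the bound on $\delta_n$ used in that proof, require $x_{n-1}\ne x_{n-2}$.
- The condition $\gamma_n\le1$ is used tacitly in part 1), and it is needed. For $\mathcal H=\mathbb R$, $f=g=0$, $F=0$, $x_{-1}=x_0=x_1=1$, $p=0$ and $\gamma_1=3$, the bound would read $2\le1$.

We next recover the bilevel result [6, Theorem 3.3], with the usual hypotheses that make $I-s\nabla\phi$ a contraction written out.

**Theorem 3.4.** *Let $\phi$ be $\kappa$-strongly convex with $L$-Lipschitz gradient, and let $0<s<2/L$. Under (C1)–(C3), Algorithm 1 with $F=I-s\nabla\phi$ converges strongly to the unique solution of (1.1).*

*Proof.* The Baillon–Haddad theorem [16] gives $\|\nabla\phi(x)-\nabla\phi(y)\|^2\le L\langle\nabla\phi(x)-\nabla\phi(y),x-y\rangle$. Together with strong convexity, this yields

$$\|F(x)-F(y)\|^2\le\big(1-s\kappa(2-sL)\big)\|x-y\|^2.$$

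So Theorem 3.2 applies, and $x_n\to p=P_\Gamma(p-s\nabla\phi(p))$. By (2.1), $\langle\nabla\phi(p),q-p\rangle\ge0$ for all $q\in\Gamma$. Hence $\phi(q)\ge\phi(p)+\frac\kappa2\|q-p\|^2$ on $\Gamma$. □

## 4. APPLICATIONS

In [6], the output weights of an extreme learning machine [17] are trained by solving (1.1) with

$$f(x)=\|Ax-b\|_\nu^\nu,\qquad g(x)=\lambda\|x\|_1,\qquad\phi(x)=\tfrac12\|x\|_2^2\tag{4.1}$$

and $\nu=2$. Here $A$ is the hidden layer matrix, $b$ contains the targets, and $\lambda>0$. For $1<\nu<2$ the gradient of $f$ is still uniformly continuous, but it need not be Lipschitz, and there is then no evident way to check (C1).

The proof of Theorem 3.2 uses (C1) only in (3.5), at indices where the objective gap is at least $m$. At these indices the linesearch itself supplies a lower bound. To see this we examine the last rejected stepsize, a standard device that is also used in [4].

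**Lemma 4.1.** *Let $p\in\Gamma$ and $m,M>0$. There is $a>0$ with the following property. If $\|w-p\|\le M$, Linesearch 1.1 returns $\alpha$ at $w$, and $h(J(w,\alpha))\ge m$, then $\alpha\ge a$.*

*Proof.* Suppose that $\alpha<\sigma$, so that $\alpha'=\alpha/\theta$ was rejected. Put $z=J(w,\alpha)$, $z'=J(w,\alpha')$, $D=\|w-z\|$ and $D'=\|w-z'\|$. By (2.2), the monotonicity of $\partial g$ and the Cauchy–Schwarz inequality,

$$0\ge\big\langle(w-z)-\theta(w-z'),\ (w-z)-(w-z')\big\rangle\ge(D-\theta D')(D-D').$$

Consequently,

$$\theta D'\le D\le D'.\tag{4.2}$$

Lemma 3.1 gives $2\alpha m\le\|w-p\|^2-\|z-p\|^2\le2MD$. Since $\alpha'$ was rejected,

$$\|\nabla f(z')-\nabla f(w)\|>\frac{\delta D'}{\alpha'}\ge\varepsilon,\tag{4.3}$$

where $\varepsilon:=\delta\theta m/M$.

Choose $\eta>0$ such that $\|\nabla f(x)-\nabla f(y)\|\le\varepsilon$ whenever $\|x-y\|\le\eta$. Then (4.3) forces $D'>\eta$, so the segment $[w,z']$ splits into at most $2D'/\eta$ pieces of length at most $\eta$. The left side of (4.3) is therefore at most $2\varepsilon D'/\eta$, which gives $\alpha'>\delta\eta/(2\varepsilon)$. We may take $a=\min\{\sigma,\theta\delta\eta/(2\varepsilon)\}$. □

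The same estimates confirm that the linesearch terminates at every $w\in\mathcal H$, even outside $\operatorname{dom}g$. Indeed, (4.2) holds for any two consecutive trials, so $\|w-J(w,\alpha)\|/\alpha$ does not decrease along the trials. If $\sigma$ is rejected, then every rejected $\alpha'$ satisfies (4.3) with $\varepsilon=\delta\|w-J(w,\sigma)\|/\sigma>0$. The rejected stepsizes are thus bounded away from zero.

**Theorem 4.2.** *Theorems 3.2 and 3.4 remain true without (C1).*

*Proof.* In the proof of Theorem 3.2, part 1) and (C3) show that $\|w_n-p\|\le r_n+e_n$ is bounded. If $y_n\in B$, then $h(z_n)\ge h(y_n)\ge m$. Lemma 4.1 gives $a>0$ such that $\alpha_n\ge a$ for all these $n$. Hence (3.5) holds, and the rest of the proof is unchanged. □

In (4.1) the function $h$ is continuous and coercive, so $\Gamma\ne\emptyset$. For every $\nu\in(1,2]$ and $s\in(0,2)$, Algorithm 1 with $F=(1-s)I$ therefore converges under (C2) and (C3) to the minimizer of $h$ of least norm.

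**Example 4.3.** Condition (C1) can fail for every choice of starting points. Let $\mathcal H=\mathbb R$, $f(x)=\frac23|x|^{3/2}$, $g=0$ and $F\equiv1$, and assume (C2) and (C3). Theorem 4.2 gives $x_n\to0$, and hence $w_n\to0$.

If $w_n\ne0$, then (1.3) reads $|f'(z_n)-f'(w_n)|\le\delta|f'(w_n)|$. So $z_n$ has the sign of $w_n$, which means that $\alpha_n<|w_n|^{1/2}$. Moreover, $w_n\neq0$ infinitely often. Otherwise we would have $\gamma_n=|x_{n+1}-w_{n+1}|\le2\tau_{n+1}<\gamma_{n+1}$ for all large $n$, contradicting $\gamma_n\to0$. Thus $\inf_n\alpha_n=0$.

## 5. CONCLUSIONS

Both parts of the theorem of Sae-jia and Suantai follow from one descent inequality and the convex combination (3.3). Compactness enters once, to bound $h$ from below on a fixed ball, and is never applied to the iterates. The argument needs a lower bound on the stepsizes only where the objective gap is bounded away from zero. Under Assumption 1.1 the linesearch provides that bound, so convergence holds under conditions on $\gamma_n$ and $\tau_n$ alone.

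## REFERENCES

[1] Moudafi, A. Viscosity approximation methods for fixed-points problems. *J. Math. Anal. Appl.* **241** (2000), no. 1, 46–55.

[2] Sabach, S.; Shtern, S. A first order method for solving convex bilevel optimization problems. *SIAM J. Optim.* **27** (2017), no. 2, 640–660.

[3] Shehu, Y.; Vuong, P. T.; Zemkoho, A. An inertial extrapolation method for convex simple bilevel optimization. *Optim. Methods Softw.* **36** (2021), no. 1, 1–19.

[4] Bello Cruz, J. Y.; Nghia, T. T. A. On the convergence of the forward–backward splitting method with linesearches. *Optim. Methods Softw.* **31** (2016), no. 6, 1209–1238.

[5] Suantai, S.; Jailoka, P.; Hanjing, A. An accelerated viscosity forward-backward splitting algorithm with the linesearch process for convex minimization problems. *J. Inequal. Appl.* **2021** (2021), Paper No. 42.

[6] Sae-jia, P.; Suantai, S. A double inertial fixed point algorithm with linesearch and its application to machine learning for data classification. *Carpathian J. Math.* **42** (2026), no. 2, 9–26.

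[7] Saejung, S.; Yotkaew, P. Approximation of zeros of inverse strongly monotone operators in Banach spaces. *Nonlinear Anal.* **75** (2012), no. 2, 742–750.

[8] Colao, V.; Foglia, K. R. On the convergence of HalpernSGD. Preprint (2026), arXiv:2601.18906.

[9] Maingé, P.-E. Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. *Set-Valued Anal.* **16** (2008), 899–912.

[10] Barros, P.; Guigues, V.; Behling, R.; Santos, L.-R. New operator designs for Halpern iterations with explicit rates under Hölder error bounds. Preprint (2026), arXiv:2601.14451.

[11] Sulaver, E. Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations. Preprint (2026), arXiv:2612.09454.

[12] Cabot, A. Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization. *SIAM J. Optim.* **15** (2005), no. 2, 555–572.

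[13] Solodov, M. An explicit descent method for bilevel convex optimization. *J. Convex Anal.* **14** (2007), no. 2, 227–237.

[14] Suzuki, T. Moudafi's viscosity approximations with Meir–Keeler contractions. *J. Math. Anal. Appl.* **325** (2007), no. 1, 342–352.

[15] Xu, H.-K. Iterative algorithms for nonlinear operators. *J. London Math. Soc.* **66** (2002), no. 1, 240–256.

[16] Bauschke, H. H.; Combettes, P. L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. 2nd ed., Springer, Cham, 2017.

[17] Huang, G.-B.; Zhu, Q.-Y.; Siew, C.-K. Extreme learning machine: theory and applications. *Neurocomputing* **70** (2006), no. 1–3, 489–501.
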